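# STATE ESTIMATION OF DISTURBANCE-AFFINE SYSTEMS WITH GENERIC SENSORS: THE THRESHOLDS $l+1$ AND $2l+1$

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider smooth, robustly forward complete systems that are affine in $l$ unknown, bounded, measurable disturbances and whose equilibria satisfy a generic dimension condition. The output map is an arbitrary smooth map plus a polynomial of fixed degree. It is shown that with $l+1$ outputs there is a smooth, finite-dimensional, time-varying estimator which, for each initial state and each disturbance, converges at an assigned rate for almost every polynomial. With $2l+1$ outputs, almost every polynomial works for all initial states and disturbances simultaneously. These numbers do not depend on the state dimension, and neither can be lowered if the equilibria contain an $l$-dimensional manifold.

## 1. Introduction

A basic question of Mathematical Control Theory is how many sensors are needed to estimate the state of a nonlinear system driven by unknown signals.

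Without such signals the answer is classical. Takens [16] and Aeyels [1] showed that one generic output determines the state of a generic system. Sauer, Yorke and Casdagli [14] obtained results of this kind for fixed dynamics and almost every polynomial perturbation of the output. Barański, Gutman and Śpiewak [2] showed that half as many samples suffice for almost sure reconstruction. For known inputs, Gauthier and Kupka [8] proved that observability is generic when there are more outputs than inputs. The embeddings of forced systems in [15] also depend on the forcing.

For unknown inputs, Martinelli [13] gives an algorithmic test of local observability. The work closest to ours is that of Busvelle and Gauthier [4], who proved that a single unknown function is generically identifiable from three outputs, and not from one or two. Global estimators with assignable rate for measurable disturbances were constructed by Karafyllis and Kravaris [12] under Robust Complete Observability, and the question of when this property holds was left open there. It requires time derivatives of output functions that are free of the disturbance. We shall see that it typically fails when there are fewer outputs than states.

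The present paper shows that estimators with assignable rate typically exist nevertheless. We consider systems

$$\dot x=f(x,d):=f_0(x)+\sum_{i=1}^l d_if_i(x),\qquad y=h_P(x):=h_0(x)+P(x) \tag{1.1}$$

with $x\in\Re^n$, $d(t)\in D\subset\Re^l$ and $y\in\Re^k$. The smooth maps $f_i,h_0$ are fixed, and $P$ is a polynomial map of degree at most $4n+1$, known to the estimator. Given a continuous $\phi:\Re^+\to[1,+\infty)$, we seek a finite-dimensional system whose output $\bar x$ satisfies

$$\lim_{t\to+\infty}\phi(t)\,|\bar x(t)-x(t)|=0 . \tag{1.2}$$

Under robust forward completeness and a dimension condition on the equilibria, we prove the following.

* If $k\ge l+1$, one estimator achieves (1.2) **for each solution and almost every $P$** (Theorem 3.1). Hence, for almost every $P$, it converges almost surely under random disturbances whose law it does not know.
* If $k\ge 2l+1$, an estimator achieves (1.2) **for almost every $P$ and all solutions** (Theorem 3.3).
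* **Both thresholds are sharp** when the equilibria contain an $l$-dimensional manifold (Proposition 3.5).

If $P$ may depend on time, the first two results hold for time-varying systems with no condition on equilibria (Corollary 3.4). To our knowledge, no earlier result gives global finite-dimensional estimators for generic sensors and measurable unknown inputs.

The output of (1.1) is only Lipschitz in time, so it cannot be differentiated repeatedly. Our estimator computes a fixed number of its iterated integrals on short windows. These numbers suffice to test all candidate states at once: at most $l$ outputs drive an inverse model started at the candidate, and one more output checks the prediction.

Iterated integrals and the associated expansions are due to Chen [5] and Fliess [7], and system inversion is classical [9]. The polynomial perturbations come from [14], and the counting of jets follows [4,8]. The proof of Lemma 2.11 is a quantitative form of the zero dynamics algorithm [10]; see [6] for other genericity arguments with measurable controls. Clocked differential equations that carry out discrete steps were used in [3].

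Section 2 contains the definitions and lemmas, Section 3 the main results and an example, and Section 4 the conclusions. All results are existence results: the estimators have large order and unbounded gains.

**Notation**

* $B_R$ is the closed ball of radius $R$ about $0\in\Re^n$, and $\mathcal H^k$ is $k$-dimensional Hausdorff measure.
* $G=[f_1,\dots,f_l]$. We write $h$ for $h_P$, and $X\psi$ for the derivative of $\psi$ along a vector field $X$.
* $\mathcal P$ is the Euclidean space of polynomial maps $\Re^n\to\Re^k$ of degree at most $4n+1$, $\mathcal P_R$ is its closed ball of radius $R$, and $\operatorname{mes}$ is Lebesgue outer measure on $\mathcal P$.
* An *$R$-trajectory* is a solution of $\dot x=f(x,d)$ on a compact interval of length at most $1$, with $|x|\le R$ and $|d|\le R$. Here $d$ need not take values in $D$.
* Let $x(\cdot)$ be a continuous nonconstant curve and $t_1$ a time. For every small $\rho$, the curve can be followed forward or backward from $t_1$ until it first reaches distance $\rho$ from $x(t_1)$. We call this piece a *short arc from $t_1$*.

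## 2. Definitions and Preliminary Technical Results

The lemmas of this section are proved in the Appendix. Throughout the paper, $f_0,\dots,f_l,h_0$ are $C^\infty$, the set $D$ is compact and convex, disturbances are measurable, and (1.1) has the following property.

**Definition 2.1** ([11]) *A system is **Robustly Forward Complete (RFC)** if, for every $r$, its solutions with $|x(t_0)|\le r$ exist and are bounded for $0\le t_0\le t\le r$, uniformly in the initial data and the disturbance.*

**Definition 2.2** *The **rest set** of (1.1) is the closed set $E=\{x:\ f(x,d)=0\text{ for some }d\in D\}$.*

**Remark 2.3:** We shall assume $\mathcal H^k(E)=0$ or $\mathcal H^k(E\times E)=0$. Some condition of this kind is needed, as $f\equiv0$ shows. If $0$ is a regular value of $f$ on $(\Re^n\setminus\{0\})\times\Re^l$, then $E$ is covered by countably many Lipschitz images of $l$-dimensional cubes. The first condition then holds for $k\ge l+1$ and the second for $k\ge2l+1$. By Sard's theorem, this is the case after almost every constant shift of $f_0$.

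**Definition 2.4** *Let $\phi:\Re^+\to[1,+\infty)$ and $\bar e:\Re^+\to(0,+\infty)$ be continuous. Consider*

$$\dot z=\Theta(t,z,y+e,P),\qquad \bar x=(z_1,\dots,z_n),\qquad z\in\Re^m, \tag{2.1}$$

*where $\Theta$ is $C^\infty$ and $e$ is a measurable noise with $|e(t)|\le\bar e(t)$. Suppose that (1.1) with (2.1) is RFC for each $P$.*

*(a) System (2.1) is an **almost sure $\phi$-estimator** if, for every solution of (1.1), there is a null subset of $\mathcal P$ outside which (1.2) holds for all $z(t_0)$ and all $e$.*

*(b) It is a **worst-case $\phi$-estimator** if there is a single null subset of $\mathcal P$ outside which (1.2) holds uniformly in $d$, in $e$, and on bounded sets of initial data $(t_0,x(t_0),z(t_0))$.*

**Remark 2.5:** Robust Complete Observability [12] requires $x$ to be a continuous function of $t$, $y$ and finitely many chains of $C^1$ functions

$$y_0=g(t,h(x)),\qquad y_i=\big(\dot y_{i-1}+\varphi_i(t,h(x))\big)/a(t,h(x)),$$

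none of which depends on $d$. If $k<n$, $f_1\not\equiv0$ and $D$ has interior points, this fails for almost every $P$.

To see this, take local coordinates with $f_1=\partial_1$. The signed $k\times k$ minors of $Dh$ in the variables $x_1,\dots,x_k,x_n$ define a vector field $T$ tangent to the fibres of $h$. The value at the origin of

$$\det[\partial_1h,\dots,\partial_kh]\cdot\det[\partial_1h,T\partial_1h,\dots,T^{k-1}\partial_1h]$$

is a polynomial in the $k$-jet of $h$. It is nonzero for $h_1=x_1$, $h_j=x_j+x_1x_n^{j-1}$ ($2\le j\le k$), and hence for almost every $P$. For such $P$, the vectors $\partial_1h$ span $\Re^k$ along each fibre near the origin. So a $C^1$ function of $(t,h(x))$ that is annihilated by $f_1$ depends locally on $t$ alone. By induction, every $y_i$ is locally a function of $(t,h(x))$, and cannot separate points of a fibre.

The next two definitions describe the data stored by the estimator and the tests applied to them. They involve an integer $A\ge1$, which is specified later.

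**Definition 2.6** *Let $y$ be Lipschitz on a window $W=[a,b]$. Put $Y_0(t)=t$ and $Y_i=y_i$. For words $w$ in the letters $0,\dots,k$, define*

$$S_\emptyset=1,\qquad S_{wi}(t)=\int_a^tS_w\dot Y_i\,dt' .$$

*The **signature** of $y$ on $W$ is $\Sigma_W(y)=\big(y(b),(S_w(b))_{1\le|w|\le4A+1}\big)$.*

Integration by parts gives two standard facts. First, $\Sigma_W$ is continuous for uniform convergence of paths with a common Lipschitz constant. Second, $S_wS_{w'}$ is a linear combination, with universal coefficients, of the $S_u$ with $|u|=|w|+|w'|$.

**Definition 2.7** *Let $I\subset\{1,\dots,k\}$ and $J\subset\{1,\dots,l\}$ have equal size. Let $h_I$, $G_J$ consist of the corresponding components and columns, and put $\Delta_{IJ}=\det(Dh_IG_J)$, with $\Delta_{\emptyset\emptyset}=1$. Where $\Delta_{IJ}\ne0$, the **inverse model** is*

$$\dot\xi=f_0+G_J(Dh_IG_J)^{-1}(\dot y_I-Dh_If_0)=:\sum_{i=0}^kg_i(\xi)\dot Y_i . \tag{2.2}$$

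*For $w=i_1\cdots i_p$ put $g_wh=g_{i_1}\cdots g_{i_p}h$. The **residual** of a candidate state $c$ is*

$$\int_W\Big|y(t)-\sum_{|w|\le2A}(g_wh)(c)\,S_w(t)\Big|^2dt . \tag{2.3}$$

Since $y_i(t)=y_i(b)-S_i(b)+S_i(t)$, the second fact above expresses (2.3) as $\mathcal R_{IJ}(\Sigma_W(y),P,c)$. Here $\mathcal R_{IJ}(s,P,c)$ is a polynomial in $s$, with coefficients that are continuous where $\Delta_{IJ}(c)\ne0$. Let $O_{IJ}=O_{IJ}(R,\eta,\delta)$ be the open set of triples $(s,P,c)$ with

$$|c|<R+1,\qquad|\Delta_{IJ}(c)|>\eta,\qquad\Big|\sum_{i=0}^k g_i(c)s_i\Big|>\eta\delta,\qquad\mathcal R_{IJ}(s,P,c)<\delta^{4A+2}, \tag{2.4}$$

where $s_i$ is the coordinate of $s$ that corresponds to $S_i(b)$.

**Lemma 2.8** *Fix $R,\eta>0$. There is $R'$ such that the following hold for all small $\delta$, all $P\in\mathcal P_R$, and all $R$-trajectories $x$ on a window $W=[a,b]$ of length $\delta$, with $y=h\circ x$.*

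*(a) If the first three inequalities of (2.4) hold for $s=\Sigma_W(y)$, then the solution $\xi$ of (2.2) with $\xi(a)=c$ is an $R'$-trajectory on $W$, and $|\xi(b)-\xi(a)|\ge\eta\delta/2$. If the fourth also holds, then $|h\circ\xi-y|\le\delta^A$ on $W$.*

*(b) If $\operatorname{rank}G\le|J|$ and $|\Delta_{IJ}|>\eta$ along $x$, and $|x(b)-x(a)|\ge2\eta\delta$, then $(\Sigma_W(y),P,x(a))\in O_{IJ}$.*

The following estimates are of a standard type (see [2,14]).

**Lemma 2.9** *(a) Let $T$ be a linear map from a Euclidean space to $\Re^K$. Suppose that $|\det(TQ_1,\dots,TQ_K)|\ge\Delta>0$ for some $Q_j$ with $|Q_j|\le R'$. Then every set $\{|P|\le R,\ |TP+v|\le\rho\}$ has measure at most $C\rho^K/\Delta$, where $C$ depends only on $R$, $R'$ and the dimensions.*

*(b) If $X\subset\Re^n\times\Re^n$ and $\mathcal H^k(X)=0$, then almost every $P$ satisfies $h_P(x)\ne h_P(x')$ for all $(x,x')\in X$ with $x\neq x'$.*

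With one spare output, a given trajectory rarely supports a false candidate.

**Lemma 2.10** *Let $k\ge l+1$ and $A=n^2+n+2$. Fix $R,\eta,\varepsilon>0$. There is $C$ such that, for all small $\delta$, all $I,J$, and every $R$-trajectory $x$ on a window $W=[a,b]$ of length $\delta$,*

$$\operatorname{mes}\big\{P\in\mathcal P_R:\ (\Sigma_W(h_P\circ x),P,c)\in O_{IJ}\ \text{ for some }c\text{ with }|c-x(a)|\ge\varepsilon\big\}\le C\delta^2 .$$

To treat all trajectories at once, we must replace measurable inputs by finitely many parameters. Consider a smooth system

$$\dot\zeta=F(\zeta,u)=F_0(\zeta)+\sum_{i=1}^pu_iF_i(\zeta)$$

on $\Re^{n'}$, with output $H(\zeta)\in\Re^k$. For $\zeta(0)=z$ and a smooth input with $U=(u(0),\dots,u^{(N-1)}(0))$, let $\Phi(z,U)\in\Re^{k(N+1)}$ be the list of derivatives of orders $0,\dots,N$ of $H(\zeta(t))$ at $t=0$. It is linear in $H$ and polynomial of degree at most $N$ in $U$.

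**Lemma 2.11** *For all integers $n',p,k,N,b$ there is an integer $A_0$ with the following property. Let $\lambda\ge A_0$, and let all derivatives of $F_0,\dots,F_p,H$ of orders $0,\dots,A_0$ be bounded by $\lambda$. Let $\gamma$ be a solution on a compact interval of length at most $1$, with measurable input, such that*

$$|u|\le\lambda,\qquad\operatorname{diam}\gamma\ge1/\lambda,\qquad|H\circ\gamma|\le\lambda^{-A_0}.$$

*Then there are a power of two $\Lambda\ge\lambda$, times $t_1<t_2$, and $U$ with $|U|\le\Lambda$, such that $z=\gamma(t_1)$ and $V=\frac{\gamma(t_2)-\gamma(t_1)}{t_2-t_1}$ satisfy*

$$|V|\ge\lambda/\Lambda,\qquad|F(z,U_0)-V|\le|V|/\lambda,\qquad|\Phi(z,U)|\le\Lambda^{-b}, \tag{2.5}$$

*where $U_0$ is the first entry of $U$.*

**Lemma 2.12** *Let $k\ge2l+1$. There is an integer $A$, depending only on $n,l,k$, such that the following hold.*

*(a) Let $\mathcal Q_R(\delta)$ be the set of $P\in\mathcal P_R$ for which two $R$-trajectories $x,x'$ on $[0,\delta]$ satisfy*

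$$\min|x-x'|\ge1/R,\qquad|x(\delta)-x(0)|\ge\delta/R,\qquad\max|h\circ x-h\circ x'|\le\delta^A .$$

*Then $\operatorname{mes}\mathcal Q_R(\delta)\to0$ as $\delta\to0$, for every $R$.*

*(b) For almost every $P$ and all $R$, every nonconstant $R$-trajectory contains a point at which $\operatorname{rank}(Dh\,G)=\operatorname{rank}G$.*

## 3. Main Results and Examples

The first theorem needs only one more output than there are disturbances.

**Theorem 3.1** *Suppose that $k\ge l+1$ and $\mathcal H^k(E)=0$. Then for every continuous $\phi:\Re^+\to[1,+\infty)$ there is an almost sure $\phi$-estimator for (1.1), with some noise tolerance $\bar e$. Its order is*

$$m=n+k+(l+2)\sum_{j=1}^{4A+1}(k+1)^j,\qquad A=n^2+n+2 .$$

**Proof** We first choose tests on a short time interval, and then implement them by a differential equation.

*Step 1: The tests.* Fix $\varepsilon\in(0,1]$, $\beta>0$ and $R\ge\max_D|d|$. Let $\tau\le1$ be so small that $R$-trajectories move by at most $\varepsilon$ in time $\tau$. Let $\mathcal T$ be the set of solutions of (1.1) on $[0,\tau]$ with values in $B_R$. It is compact in the uniform norm, because $f$ is affine in $d$ and $D$ is compact and convex. For $\mathcal B\subset\mathcal T\times\mathcal P_R$ put

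$$\operatorname{cap}\mathcal B=\sup_{x\in\mathcal T}\operatorname{mes}\{P:(x,P)\in\mathcal B\}. \tag{3.1}$$

This set function is monotone and subadditive. It also has the following property.

**(C)** If compact sets $\mathcal B_j$ decrease to $\mathcal B$, then $\operatorname{cap}\mathcal B_j\to\operatorname{cap}\mathcal B$.

Indeed, the measures of the sections form a decreasing sequence of upper semicontinuous functions on the compact set $\mathcal T$.

We use tests of levels $r=-1,0,\dots,l$. Each level has a family of windows and an open set $O_r$.

* Level $-1$ has the single window $[0,\tau]$. The set $O_{-1}$ consists of the triples $(s,P,c)$ for which some $c'\in E\cap B_R$ satisfies $|c-c'|<\varepsilon$ and $\int_0^\tau|y-h(c')|^2dt<\eta_{-1}$. The integral is expressed through $s$, as was done for (2.3).
* Level $r\ge0$ has the windows of a partition of $[0,\tau]$ into intervals of equal length $\delta_r$. The set $O_r$ is the union of the sets $O_{IJ}(R,\eta_r,\delta_r)$ with $|I|=|J|=r$.

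A pair $(x,P)$ *proposes* $c$ at level $r$ if $(\Sigma_W(h_P\circ x),P,c)\in O_r$ for a window $W$ of that level. The *margin* of the proposal is the distance from this triple to the complement of $O_r$. The pair is *misled* if it proposes some $c$ with $|c-x(0)|>2\varepsilon$.

Let $\mathcal T_r$ be the closed set of $x\in\mathcal T$ along which $\operatorname{rank}G\le r$, with $\mathcal T_{-1}=\emptyset$. Let $\mathcal V_r(\eta)$ be the open set of pairs for which there are an interval $[a,b]$ and sets $I,J$ of size $r$ with

$$|x(b)-x(a)|>4\eta,\qquad|\Delta_{IJ}(x(t))|>\eta\ \text{ on }[a,b].$$

We claim three facts.

**(N1)** The capacity of the pairs misled at level $-1$ tends to $0$ as $\eta_{-1}\to0$.

**(N2)** For $r\ge0$ and fixed $\eta_r$, the capacity of the pairs misled at level $r$ tends to $0$ as $\delta_r\to0$.

**(N3)** For $r\ge0$, the pairs with $x\in\mathcal T_r\setminus\mathcal T_{r-1}$ nonconstant that lie in no $\mathcal V_r(\eta)$ have capacity zero.

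For (N1), a misled pair has some $c'\in E\cap B_R$ with $|c'-x(0)|\ge\varepsilon$ and $\int|y-h(c')|^2\le\eta_{-1}$. These conditions define compact sets, which decrease to the set of pairs satisfying

$$h\circ x\equiv h(c')\quad\text{for some }c'\in E\cap B_R\text{ with }|c'-x(0)|\ge\varepsilon. \tag{3.2}$$

This set has capacity zero, by Lemma 2.9(b) with $X=\{x(0)\}\times E$. Now apply (C).

For (N2), add the bounds of Lemma 2.10 over all $I,J$ and over at most $1/\delta_r$ windows.

For (N3), fix $x$ and a time $t_1$ with $\operatorname{rank}G(x(t_1))=r$. For almost every $P$, some minor $\Delta_{IJ}(x(t_1))$ of size $r$ is nonzero. A short arc from $t_1$ then places $(x,P)$ in some $\mathcal V_r(\eta)$.

*Step 2: Choice of the scales.* Put $\beta'=\beta/(2l+4)$. By (N1), choose $\eta_{-1}$ so that the pairs misled at level $-1$ have capacity less than $\beta'$. Every pair with constant $x$ makes a proposal at this level.

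Let $\mathcal F_r$ be the compact set of pairs in $\mathcal T_r\times\mathcal P_R$ that make no proposal at levels up to $r$. Thus $\mathcal F_{-1}=\emptyset$. Suppose that the levels below $r$ have been chosen, and let $\mathcal U$ be the open set of pairs that make a proposal at one of them. As $\eta\downarrow0$, the compact sets

$$(\mathcal T_r\times\mathcal P_R)\setminus(\mathcal U\cup\mathcal V_r(\eta)) \tag{3.3}$$

decrease to a subset of the union of $\mathcal F_{r-1}$ and the set in (N3). By (C), there is $\eta_r$ for which (3.3) has capacity less than $\operatorname{cap}\mathcal F_{r-1}+\beta'$.

Let $(x,P)\in\mathcal V_r(\eta_r)$ with $x\in\mathcal T_r$, and let $[a,b]$ be the corresponding interval. There are at most $1/\delta_r$ windows, and the speed of $x$ is uniformly bounded. Hence, for all $\delta_r$ below a bound independent of the pair, $x$ is displaced by at least $2\eta_r\delta_r$ across some window inside $[a,b]$. By Lemma 2.8(b), the pair makes a proposal there. So $\mathcal F_r$ is contained in (3.3). By (N2), we may choose such a $\delta_r$ for which the pairs misled at level $r$ also have capacity less than $\beta'$.

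Since $\mathcal T_l=\mathcal T$, the pairs with no proposal have capacity less than $(l+1)\beta'$. By (C), there is $\rho>0$ such that the pairs with no proposal of margin greater than $\rho$ have capacity less than $(l+2)\beta'$.

Call a pair *good* if it has a proposal of margin greater than $\rho$ and is not misled. The good pairs form a Borel set, and

$$\operatorname{cap}\{\text{pairs that are not good}\}<\beta . \tag{3.4}$$

*Step 3: The estimator.* On the interval $[j,j+1]$, use

$$R=1+j+\max_D|d|+\sup\{|x(t)|:\ 0\le t_0\le t\le j+1,\ |x(t_0)|\le j\},\qquad\varepsilon=\frac{e^{-j}}{\max_{[0,j+2]}\phi},$$

where the supremum is over all solutions and is finite by RFC. Divide $[j,j+1]$ into finitely many blocks that are short enough for Step 1. Number all blocks consecutively as $[T_{\nu-1},T_\nu]$, $\nu\ge1$, so that $T_\nu\le\nu$. On block $\nu$, apply Steps 1 and 2 with $\beta=2^{-\nu}$, and denote the constants by $R_\nu,\varepsilon_\nu,\rho_\nu$.

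For each window $W$ of block $\nu$, let $r(W)$ be its level. Choose a smooth function $\alpha_W$ with values in $[0,1]$, equal to $1$ at distance at least $\rho_\nu/2$ from the complement of $O_{r(W)}$ and to $0$ at distance at most $\rho_\nu/4$ from it. The estimator is

$$\dot{\hat y}=v:=K(t)(y+e-\hat y), \tag{3.5}$$

$$\dot Z^r_{wi}=-\kappa_r(t)Z^r_{wi}+Z^r_wv_i,\qquad-1\le r\le l,\quad|w|\le4A,\quad0\le i\le k, \tag{3.6}$$

$$\dot{\bar x}=\sum_W\mu_W(t)\int_{\Re^n}\alpha_W\big((\hat y,Z^{r(W)}),P,c\big)\,(c-\bar x)\,dc, \tag{3.7}$$

with $Z^r_\emptyset=1$ and $v_0=1$. The gains are determined by constants $\sigma_\nu,\Gamma_\nu,K_\nu$, chosen below.

* On each window $[a,b]$ of level $r$ in block $\nu$, the function $\kappa_r\ge0$ is a smooth pulse with support in $(a,a+\sigma_\nu)$ and integral $\Gamma_\nu$.
* For $W=[a,b]$ in block $\nu$, the function $\mu_W\ge0$ is a smooth pulse with support in $(b-\sigma_\nu,b)$ and integral $\Gamma_\nu$. We take $2\sigma_\nu$ smaller than every window of the block.
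* $K\ge1$ is smooth, $0\le\dot K\le K^2/2$, and $K\ge K_\nu$ on block $\nu$. For instance, take $1/K(t)=\int_t^\infty\psi$ with $\psi>0$ smooth and sufficiently small.

We put $\bar e=1/K$. The system is smooth, since the sum is locally finite in $t$ and $\alpha_W$ vanishes for $|c|\ge R_\nu+1$. Each equation is affine in its own state, with coefficients determined by the preceding ones. So the interconnection with (1.1) is RFC.

*Step 4: Accuracy of the signatures.* In what follows, "for large $\nu$" refers to a threshold that depends only on a bound for $t_0$, $|x(t_0)|$, $|z(t_0)|$ and $|P|$.

For large $\nu$ we have $P\in\mathcal P_{R_\nu}$ and $x(t)\in B_{R_\nu}$ on block $\nu$. Hence $|\dot y|\le L_\nu$ there, where $L_\nu$ is a nondecreasing sequence independent of the gains. The function $\omega=K(y-\hat y)$ satisfies

$$\dot\omega=(\dot K/K-K)\,\omega+K(\dot y-Ke),\qquad\text{so}\qquad\frac{d}{dt}|\omega|\le-\frac K2|\omega|+K(L_\nu+1).$$

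Therefore, for large $\nu$,

$$|v|\le L'_\nu:=2L_\nu+4,\qquad|y-\hat y|\le L'_\nu/K_\nu\qquad\text{on block }\nu .$$

Since $\kappa_r\ge0$, Gronwall's inequality gives $|Z^r_w|\le M_\nu:=\nu\exp(\nu L'_\nu)$ on block $\nu$, for large $\nu$. This bound is independent of the gains.

Let $W=[a,b]$ be a window of level $r$ in such a block, and put $a'=a+\sigma_\nu$. From (3.6),

$$|Z^r_{wi}(a')|\le M_\nu(e^{-\Gamma_\nu}+\sigma_\nu L'_\nu).$$

For $t\in[a',b]$ we have

$$(Z^r_{wi}-S_{wi})(t)=(Z^r_{wi}-S_{wi})(a')+\int_{a'}^t(Z^r_w-S_w)v_i+\int_{a'}^tS_w(v_i-\dot Y_i).$$

Integrate the last term by parts and use induction on $|w|$. On the support of $\mu_W$ this gives

$$\big|(\hat y,Z^r)(t)-\Sigma_W(y)\big|\le C_\nu\big(e^{-\Gamma_\nu}+\sigma_\nu+1/K_\nu\big), \tag{3.8}$$

with $C_\nu$ independent of the gains. Choose $\sigma_\nu,\Gamma_\nu,K_\nu$ so that the right-hand side is less than $\rho_\nu/4$, and so that

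$$(2R_\nu+1)\exp\big(-\Gamma_\nu\operatorname{vol}B_{\rho_\nu/4}\big)\le\varepsilon_\nu . \tag{3.9}$$

*Step 5: Convergence.* By (3.7), $|\bar x|\le R_\nu+1$ on block $\nu$ for large $\nu$. Suppose that $(x,P)$ is good on such a block.

By (3.8), every $c$ that contributes to (3.7) is proposed, and so lies within $2\varepsilon_\nu$ of $x(T_{\nu-1})$. Solving (3.7) gives

$$\bar x(t)=\theta(t)\,\bar x(T_{\nu-1})+(1-\theta(t))\,\tilde c(t),\qquad0<\theta\le1,\qquad|\tilde c(t)-x(T_{\nu-1})|\le2\varepsilon_\nu .$$

Some proposal has margin greater than $\rho_\nu$. During the corresponding pulse, $\alpha_W=1$ on a ball of radius $\rho_\nu/4$ in the variable $c$. Thus $\theta(T_\nu)\le\exp(-\Gamma_\nu\operatorname{vol}B_{\rho_\nu/4})$, and (3.9) gives $|\bar x(T_\nu)-x(T_\nu)|\le4\varepsilon_\nu$. If the pair is also good on the next block, the same representation gives

$$|\bar x(t)-x(t)|\le5\varepsilon_\nu,\qquad t\in[T_\nu,T_{\nu+1}]. \tag{3.10}$$

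By the choice of $\varepsilon_\nu$, (1.2) holds whenever the pair is good on all but finitely many blocks. For a fixed solution, this is the case for almost every $P$, by (3.4) and the Borel–Cantelli lemma. Goodness does not involve $z(t_0)$ or $e$. ◁

**Corollary 3.2** *Under the assumptions of Theorem 3.1, consider any Borel probability law on the solutions of (1.1) on $[t_0,+\infty)$. For almost every $P$, the estimator of Theorem 3.1 satisfies (1.2) with probability one. The estimator does not depend on the law.*

**Proof** Apply Fubini's theorem to the Borel set of pairs that are good on all but finitely many blocks. ◁

With $l$ further outputs, the disturbance may be chosen with full knowledge of the sensors.

**Theorem 3.3** *Suppose that $k\ge2l+1$ and $\mathcal H^k(E\times E)=0$. Then for every continuous $\phi:\Re^+\to[1,+\infty)$ there is a worst-case $\phi$-estimator for (1.1), with some noise tolerance $\bar e$, whose order depends only on $n,l,k$.*

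*If also $f(0,d)=0$ for all $d\in D$, then for almost every $P$ the system with output $h_P-h_P(0)$ has a $\phi$-estimator of the same order in the sense of [12]. In particular, without noise,*

$$\phi(t)|\bar x(t)-x(t)|\le\sigma\big(\beta(t_0)|(x(t_0),z(t_0))|,\,t-t_0\big),\qquad t\ge t_0, \tag{3.11}$$

*for some $\sigma\in KL$ and some positive continuous function $\beta$.*

**Proof** Take $A$ from Lemma 2.12, and repeat the preceding proof with (3.1) replaced by

$$\operatorname{cap}\mathcal B=\operatorname{mes}\{P:\ (x,P)\in\mathcal B\text{ for some }x\}.$$

Property (C) holds because projection commutes with decreasing intersections of compact sets. We verify (N1)–(N3) again.

For (N1), consider a pair satisfying (3.2). If $x$ is constant, then $h$ is not injective on $E$. This confines $P$ to a null set, by Lemma 2.9(b). If $x$ is nonconstant, a short arc from $0$ stays away from the constant trajectory $c'$. For some integer $R'$ and every small $\delta$, this arc contains a window of length $\delta$ with displacement at least $\delta/R'$. After enlarging $R'$, we get $P\in\mathcal Q_{R'}(\delta)$ for all small $\delta$. By Lemma 2.12(a), such $P$ form a countable union of null sets.

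For (N2), Lemma 2.8(a) associates with a misled pair a trajectory $\xi$ on a window of length $\delta_r$. It is displaced by at least $\eta_r\delta_r/2$, stays at distance at least $\varepsilon/2$ from $x$, and reproduces the output within $\delta_r^A$. Hence $P\in\mathcal Q_{R'}(\delta_r)$, with $R'$ independent of the pair and of $\delta_r$. Lemma 2.12(a) applies.

For (N3), take a short arc of $x$ on which $\operatorname{rank}G=r$. If $P$ is outside the null set of Lemma 2.12(b), this arc contains a point at which some minor $\Delta_{IJ}$ of size $r$ is nonzero. A short arc from that point places $(x,P)$ in some $\mathcal V_r(\eta)$.

Steps 2–5 now apply. By the Borel–Cantelli lemma, almost every $P$ forms a good pair with every trajectory considered on block $\nu$, for all sufficiently large $\nu$. So (3.10) holds with the required uniformity.

Finally, suppose that $f(0,d)=0$. Let $z^*(t)$, $t\ge0$, be a solution of the estimator driven by the constant output $h_P(0)$, and let $\bar x^*$ be its estimate. Since $x\equiv0$ is a solution of (1.1), we have $\phi\,\bar x^*\to0$. Take $z-z^*$ as the new state and $\bar x-\bar x^*$ as the new estimate.

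The interconnection is now RFC and locally Lipschitz, with an equilibrium at the origin. Its weighted estimation error vanishes at the origin, and tends to zero uniformly in $d$ and on bounded sets of initial times and states. By [11, Lemmas 3.4 and 3.5], these properties imply (3.11). ◁

**Corollary 3.4** *Let $f_i(t,x)$ and $h_0(t,x)$ be $C^\infty$ on $\Re\times\Re^n$, and let the resulting time-varying system be RFC. Let $P(t,x)$ range over the polynomial maps of degree at most $4n+5$. Then for every $\phi$ there is an almost sure $\phi$-estimator if $k\ge l+1$, and a worst-case $\phi$-estimator if $k\ge2l+1$.*

**Proof** Add a state $x_0$ with $\dot x_0=1$ in place of $t$. The rest set of the extended system is empty. The construction uses RFC only to bound the solutions being estimated, so it applies to the solutions with $x_0(t)=t$. ◁

The next result shows that both thresholds are sharp. By the implicit function theorem, its hypothesis holds whenever $f(x^*,d^*)=0$ with $d^*$ interior to $D$, $\partial f/\partial x\,(x^*,d^*)$ invertible and $\operatorname{rank}G(x^*)=l$.

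**Proposition 3.5** *Suppose that $E$ contains an $l$-dimensional $C^1$ submanifold $E_0$, with $l\ge1$. Let $h_0$ and $\phi$ be arbitrary.*

*(a) If $k\le l$, there is no almost sure $\phi$-estimator.*

*(b) If $k\le2l$, there is no worst-case $\phi$-estimator.*

**Proof** Fix distinct $a,a'\in E_0$. The values and first derivatives of $h_P$ at these points can be prescribed freely.

For (b), choose $P^*$ so that $h(x)-h(x')$ vanishes at $(a,a')$ and is a submersion on $E_0\times E_0$ there. This zero persists for all $P$ near $P^*$. For these $P$, two distinct constant solutions have the same output.

For (a), choose $P^*$ so that, in addition, $h|_{E_0}$ is a submersion at both points. This also persists, with $a,a'$ moved slightly. Suppose that an almost sure estimator exists, and start it at $z(0)=0$ with $e=0$. By Fubini's theorem, for some $P$ near $P^*$ it converges for almost every constant solution in $E_0$.

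Near $a$ and near $a'$, the map $h|_{E_0}$ is a projection in suitable coordinates. Hence almost every value near $h(a)$ is attained at a point of convergence near $a$, and at another near $a'$. The same estimate would then have two different limits. ◁

**Example 3.6** Consider the Lorenz-96 model with unknown forcing,

$$\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+b_i+d(t),\qquad d(t)\in[0,10],$$

where $n\ge4$, the indices are taken modulo $n$, and $b\in\Re^n$ is known. The quadratic terms conserve $|x|^2$, so the system is RFC. For almost every $b$, Remark 2.3 applies with $l=1$.

However large $n$ is, two generic polynomial sensors therefore give an estimate with any assigned rate for each forcing signal, and three do so for all forcing signals simultaneously. In both cases Robust Complete Observability fails for almost every choice of the sensors, by Remark 2.5. ◁

## 4. Conclusions

For smooth RFC systems that are affine in $l$ disturbances and have a sufficiently small rest set, $l+1$ generic outputs allow almost sure estimation at any assigned rate, and $2l+1$ allow worst-case estimation. Both numbers are sharp when the rest set contains an $l$-dimensional manifold. The order of the estimator depends only on $n,l,k$. It is large, and in Theorem 3.3 it is not explicit. Only sufficiently fast decaying noise is shown to be tolerated. The least possible order and the effect of persistent noise are not determined here.

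# Appendix

We shall use the fact that any two vectors $a,a'$ admit a unit vector $\ell$ with $|\ell\cdot a|\ge|a|/2$ and $|\ell\cdot a'|\ge|a'|/2$. One may take the bisector of the smaller angle between their lines.

**Proof of Lemma 2.8:** The pairs $(c,P)$ with $|c|\le R+1$, $|P|\le R$ and $|\Delta_{IJ}(c)|\ge\eta$ form a compact set. So on a ball of uniform radius about $c$ we have $|\Delta_{IJ}|\ge\eta/2$, and the derivatives of the $g_i$ of any fixed order are uniformly bounded. The Lipschitz constant of $y$ is also uniformly bounded.

Hence $\xi$ exists on $W$ for small $\delta$, and (2.2) exhibits it as a trajectory with uniformly bounded input. Repeated use of the fundamental theorem of calculus gives the Chen–Fliess expansions

$$h(\xi(t))=\sum_{|w|\le2A}(g_wh)(c)S_w(t)+O(\delta^{2A+1}),\qquad\xi(b)-\xi(a)=\sum_ig_i(c)S_i(b)+O(\delta^2). \tag{A1}$$

(a) The second expansion gives the bound on the displacement. The first expansion and the residual bound give $\int_W|h\circ\xi-y|^2=O(\delta^{4A+2})$. Let $\mu=\max_W|h\circ\xi-y|$. Since $h\circ\xi-y$ is uniformly Lipschitz, the integral is at least a constant times $\mu^2\min(\mu,\delta)$. Thus $\mu=O(\delta^{(4A+2)/3})$, which is at most $\delta^A$ for small $\delta$.

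(b) Along $x$, the columns of $G_J$ span the range of $G$. So $\dot x=f_0+G_J\tilde d$ for some $\tilde d$. Applying $Dh_I$ determines $\tilde d$ and shows that $x$ solves (2.2). By (A1) with $\xi=x$, the residual is $O(\delta^{4A+3})$, and the third expression in (2.4) is at least $2\eta\delta-O(\delta^2)$. ◁

**Proof of Lemma 2.9:** (a) The product of the singular values of $T$ is at least $\Delta/(\sqrt K R')^K$. The set in question lies in the product of a ball of radius $R$ in $\ker T$ and an ellipsoid in $(\ker T)^\perp$. The volume of this ellipsoid is a constant times $\rho^K$, divided by that product.

(b) By countable subadditivity, we may assume $|x|,|x'|,|P|\le R$ and $|x-x'|\ge1/R$. Cover $X$ by subsets of diameters at most $\rho_i$, with $\sum\rho_i^k$ arbitrarily small. If $h(x)-h(x')$ vanishes somewhere on the $i$-th subset, it is $O(\rho_i)$ at a chosen point of that subset. By (a), with linear polynomials $Q_j$, the corresponding $P$ have measure $O(\rho_i^k)$. ◁

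**Proof of Lemma 2.10:** Since $|I|\le l<k$, there is an index $i\notin I$. Fix all components of $P$ except $P_i$. Let $\mathcal C$ be the set of $c$ that satisfy $|c-x(a)|\ge\varepsilon$ and the first three inequalities of (2.4). Neither $\mathcal C$ nor the solutions $\xi(\cdot\,;c)$ of (2.2) depend on $P_i$.

Choose a $\delta^A$-net in $\mathcal C$ with $O(\delta^{-nA})$ points. Suppose that $P$ belongs to the set in the statement. By Lemma 2.8(a) and Lipschitz dependence on $c$, some point $c$ of the net satisfies

$$|h_i(\xi(t;c))-h_i(x(t))|\le C\delta^A,\qquad t\in W. \tag{A2}$$

Fix a point $c$ of the net. Choose a unit vector $\ell$ with $|\ell\cdot(\xi(b)-\xi(a))|\ge\eta\delta/4$ and $|\ell\cdot(c-x(a))|\ge\varepsilon/2$. There are $t_0,\dots,t_n\in W$ such that the numbers $p_j=\ell\cdot\xi(t_j)$ are at least $\eta\delta/(4n)$ apart. Put $p'_j=\ell\cdot x(t_j)$. For small $\delta$, we have $|p_j-p'_{j'}|\ge\varepsilon/4$ for all $j,j'$.

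Consider the linear map $TQ=\big(Q(\xi(t_j))-Q(x(t_j))\big)_{j=0}^n$ on scalar polynomials, and put

$$Q_j(\chi)=\prod_{j'=0}^n(\ell\cdot\chi-p'_{j'})\prod_{j'\ne j}(\ell\cdot\chi-p_{j'}),\qquad j=0,\dots,n .$$

These polynomials have degree $2n+1$ and bounded coefficients. The matrix $(TQ_0,\dots,TQ_n)$ is diagonal, and its diagonal entries have modulus at least a constant times $\delta^n$. By Lemma 2.9(a), the $P_i$ that satisfy (A2) have measure $O(\delta^{(A-n)(n+1)})$.

Summing over the net gives $O(\delta^{A-n(n+1)})=O(\delta^2)$. The set in the statement is relatively open, so Fubini's theorem completes the proof. ◁

**Proof of Lemma 2.11:** Suppose that there is a counterexample for every $A_0$. All objects below are sequences indexed by $A_0$, so that $\lambda\to\infty$, and we may pass to subsequences.

Borrowing terms from Colombeau's generalized functions, we call a sequence *moderate* if it is eventually bounded by $\lambda^a$ for some $a$, and *negligible* if it is eventually bounded by $\lambda^{-a}$ for every $a$. A positive sequence is *substantial* if its reciprocal is moderate. A sequence of smooth maps on $\Re^{n'}$ is moderate if each of its $C^r$ norms is. Thus the $F_i$ and $H$ are moderate, and $H\circ\gamma$ is uniformly negligible.

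A *reduction of order $q$* consists of the following data, along some subsequence:

* moderate maps $\alpha,\beta_1,\dots,\beta_q:\Re^{n'}\to\Re^p$, which define the fields $X_0=F(\cdot,\alpha)$ and $X_i=\sum_j\beta_{ij}F_j$;
* a solution $\tilde\gamma$ of $\dot{\tilde\gamma}=X_0+\sum_{i=1}^qv_iX_i$ on a compact subinterval, such that $\sup|v|$ is moderate, $\sup|\tilde\gamma-\gamma|$ is negligible, and $\operatorname{diam}\tilde\gamma$ is substantial.

The original data form a reduction of order $p$. Take a reduction of least order $q$.

**Claim.** *If a moderate scalar function $\psi$ is negligible along $\tilde\gamma$, then so are $X_0\psi,\dots,X_q\psi$.*

Suppose first that this fails for some $i\ge1$, say $i=q$. Along a subsequence, $|X_q\psi(\tilde\gamma(t^*))|\ge\epsilon:=\lambda^{-a}$ for some $a$ and some times $t^*$. Since $X_q\psi$ is moderate, there is a short arc from $t^*$, of substantial radius, on which $|X_q\psi|\ge\epsilon/2$.

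Fix a smooth function $\vartheta$ with $\vartheta(s)=1/s$ for $|s|\ge1/2$, and define the moderate fields

$$Y=\epsilon^{-1}\vartheta(X_q\psi/\epsilon)\,X_q,\qquad X'_i=X_i-(X_i\psi)Y,\quad0\le i<q .$$

They have the form required in a reduction. On the arc, we solve the identity for $\frac d{dt}\psi(\tilde\gamma)$ for $v_q$, and obtain

$$\dot{\tilde\gamma}=X'_0+\sum_{1\le i<q}v_iX'_i+Y\,\frac d{dt}\psi(\tilde\gamma). \tag{A3}$$

Let $L$ be a moderate integer that bounds the Lipschitz constant of $X'_0+\sum v_iX'_i$. Divide the time interval of the arc into $L$ equal parts. On one of them the displacement of $\tilde\gamma$ is still substantial, and its length is at most $1/L$.

On this part, the indefinite integral of the last term of (A3) is negligible, by integration by parts. By Gronwall's inequality, deleting that term changes the solution negligibly. This gives a reduction of order $q-1$, which is a contradiction.

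It follows that the integral of $X_0\psi(\tilde\gamma)=\frac d{dt}\psi(\tilde\gamma)-\sum v_iX_i\psi(\tilde\gamma)$ over subintervals is uniformly negligible. The integrand has a moderate Lipschitz constant, and the domain of $\tilde\gamma$ has substantial length. Averaging over intervals of length $\lambda^{-a}$, with $a$ arbitrarily large, shows that $X_0\psi$ is negligible along $\tilde\gamma$. The Claim is proved.

Consequently, every iterated derivative $X_{i_1}\cdots X_{i_j}H$ is negligible along $\tilde\gamma$.

For some $a$, the curve $\tilde\gamma$ has a chord of substantial duration whose mean velocity has norm at least $\lambda^{-a}$. Bisect repeatedly, keeping the half with the larger displacement. For any large $a'$, this gives such a chord $[t_1,t_2]$ with duration between $\lambda^{-a'}/2$ and $\lambda^{-a'}$. Let $\bar v$ be the mean of $v$ on it, and put

$$\bar\alpha=\alpha+\sum\bar v_i\beta_i,\qquad X=F(\cdot,\bar\alpha)=X_0+\sum\bar v_iX_i .$$

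The mean velocity of $\tilde\gamma$ on $[t_1,t_2]$ differs from $X(\tilde\gamma(t_1))$ by at most $\lambda^{-a'}$ times a moderate factor independent of $a'$. These two vectors differ negligibly from $V$ and $X(z)$, respectively. For large $a'$, we therefore have $|V|\ge\lambda^{-a}/2$ and $|X(z)-V|\le|V|/\lambda$ eventually.

Take $U=(X^j\bar\alpha(z))_{j<N}$. This is the jet of the input along the integral curve of $X$ through $z$, and it is moderate. Moreover, $\Phi(z,U)=(X^jH(z))_{j\le N}$ is negligible. Let $\Lambda$ be a power of two in $[\lambda^{a''},2\lambda^{a''}]$, with $a''$ large. Then $|U|\le\Lambda$ and (2.5) hold eventually, which contradicts the choice of the counterexamples. ◁

**Proof of Lemma 2.12:** We use two auxiliary systems with state $z=(x,x')$ and $p=2l$ inputs. In both, $\dot x=f(x,u)$. They are completed as follows.

* **System I:** $x'\in\Re^n$, $\ \dot x'=f(x',u')$, $\ H=h(x)-h(x')$. Put $\pi(z)=x-x'$.
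* **System II:** $x'\in\Re^l$, $\ \dot x'=u'$, $\ H=Dh(x)G(x)x'$. Put $\pi(z)=G(x)x'$.

Let $N=2n$, $K=k(N+1)$ and $b=(2N+1)K$. Since $k\ge2l+1$, the variable $(z,U)$ has dimension at most $2n+l+2lN\le K-1$.

Fix $R$. Call $(z,U)$ *admissible* if

$$|z|\le2R,\qquad|\pi(z)|\ge1/R,\qquad|U|\le\Lambda,\qquad|\dot x(0)|\ge1/\Lambda .$$

For either system, let $\mathcal A_\Lambda$ be the set of $P\in\mathcal P_R$ such that $|\Phi(z,U)|\le\Lambda^{-b}$ at some admissible point. We first show that

$$\operatorname{mes}\mathcal A_\Lambda\le C/\Lambda . \tag{A4}$$

At an admissible point, choose a unit vector $\ell$ with $|\ell\cdot\dot x(0)|\ge1/(2\Lambda)$ and $|\ell\cdot\pi(z)|\ge1/(2R)$. In each output component, and for $j=0,\dots,N$, use the polynomial

$$Q_j(\chi)=(\ell\cdot(\chi-x))^j(\ell\cdot(\chi-x'))^{N+1}\ \text{ for System I},\qquad Q_j(\chi)=(\ell\cdot(\chi-x))^{j+1}\ \text{ for System II}.$$

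These have degree at most $4n+1$ and bounded coefficients. Up to $O(t^{j+1})$, their contributions to $H(\zeta(t))$ are, respectively,

$$t^j(\ell\cdot\dot x(0))^j(\ell\cdot\pi(z))^{N+1}\qquad\text{and}\qquad(j+1)\,t^j(\ell\cdot\dot x(0))^j(\ell\cdot\pi(z)).$$

So the corresponding $K\times K$ matrix is triangular, and its determinant has modulus at least a constant times $\Lambda^{-NK}$.

The admissible set contains a $\Lambda^{-b}$-net with $O(\Lambda^{(b+1)(K-1)})$ points, and $\Phi$ has Lipschitz constant $O(\Lambda^N)$. If $P\in\mathcal A_\Lambda$, then $|\Phi|=O(\Lambda^{N-b})$ at some point of the net. Lemma 2.9(a) gives

$$\operatorname{mes}\mathcal A_\Lambda\le C\Lambda^{(b+1)(K-1)+(N-b)K+NK}=C/\Lambda,$$

which is (A4). Hence the union $\mathcal A^*_\lambda$ of the $\mathcal A_\Lambda$ over all powers of two $\Lambda\ge\lambda$ has measure at most $2C/\lambda$.

When applying Lemma 2.11 below, we cut off the fields and the output outside a neighbourhood of $\{|z|\le2R\}$. Its derivative bounds then hold for all large $\lambda$, uniformly in $P\in\mathcal P_R$.

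(a) Let $A=2A_0$, where $A_0$ is the constant of Lemma 2.11 for System I. Let $P\in\mathcal Q_R(\delta)$ with $\delta$ small, and apply that lemma to $\gamma=(x,x')$ with $\lambda=\delta^{-2}$. By (2.5), $|F(z,U_0)|\ge\lambda/(2\Lambda)$. So one of the two components has speed at least $1/\Lambda$. After exchanging them if necessary, $(z,U)$ is admissible. Thus $P\in\mathcal A^*_\lambda$, and $\operatorname{mes}\mathcal Q_R(\delta)=O(\delta^2)$.

(b) Suppose that $\operatorname{rank}(Dh\,G)<\operatorname{rank}G$ everywhere along a nonconstant trajectory $x$. Let $t^*$ be a time at which $\operatorname{rank}(Dh\,G)$ attains its maximum $r$ along $x$. At $x(t^*)$, choose a vector $\omega_0$ with $Dh\,G\omega_0=0$ and $G\omega_0\ne0$, and choose a nonzero minor of $Dh\,G$ of size $r$.

Keep fixed the coordinates of $\omega_0$ outside the columns of this minor. Solve for the other coordinates so that the $r$ rows of the minor annihilate the vector. This extends $\omega_0$ to a smooth function $\omega(x)$ near $x(t^*)$. By the maximality of $r$, we have $Dh\,G\omega=0$ on a short arc from $t^*$. We may also assume $G\omega\neq0$ there.

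On this arc, $\gamma=(x,\omega(x))$ is a nonconstant solution of System II with bounded input and $H\circ\gamma=0$. It satisfies $|\gamma(t)-\gamma(t')|\le C'|x(t)-x(t')|$. Take an integer $R$ with $|P|\le R$, $|\gamma|\le R$ and $|\pi(\gamma)|\ge1/R$.

Lemma 2.11 applies for every large $\lambda$, and (2.5) gives $|\dot x(0)|\ge(1/C'-1/\lambda)|V|\ge1/\Lambda$. Thus $P\in\mathcal A^*_\lambda$ for all large $\lambda$. For each integer $R$, such $P$ form a null set, and (b) follows. ◁
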